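\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\StrFix}{\mathbf{Fix}}

\title{Algorithms Based on Infinite Unions: Paracontraction Along Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tam (2018) proved that iterating a finite union of paracontracting operators is locally convergent around strong fixed points. This fails for infinite unions, even semialgebraic unions of firmly nonexpansive linear maps. We show that it holds for subanalytic unions once paracontraction is tested along analytic arcs leaving the fixed point rather than along segments. The pieces need not be nonexpansive or derive from an objective function, and no error bound is assumed. For both finite and infinite unions we also strengthen the conclusion: one strongly convex Lyapunov function controls, uniformly, every algorithm obtained by composing, averaging and under-relaxing the operator. Under the arc condition, its decrease bounds the squared displacement over any number of steps, and the exponent two is optimal.
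\end{abstract}

\section{Preliminaries}
We work in $X=\R^k$ with the Euclidean norm, and write $\B(x;\delta)$ for a closed ball. An operator $T:X\setto X$ has \emph{fixed points} $\Fix T:=\{x:x\in T(x)\}$ and \emph{strong fixed points} $\StrFix T:=\{x:T(x)=\{x\}\}$. The operators of interest are assembled from single-valued pieces by a \emph{selector} $\phi:X\setto I$, that is,
\begin{equation}\label{eq:T}
 T(x)=\{T_i(x):i\in\phi(x)\}.
\end{equation}

\begin{definition}[Union paracontracting \cite{EKN,Tam}]
A continuous map $S:X\to X$ is \emph{paracontracting} if $\|S(x)-z\|<\|x-z\|$ whenever $S(z)=z$ and $S(x)\neq x$. The operator \eqref{eq:T} is \emph{union paracontracting} if $I$ is finite, each $T_i$ is paracontracting, and $\phi$ has nonempty values and closed graph.
\end{definition}

The result to be improved is the following. It extends a theorem of Bauschke and Noll \cite{BN} on the Douglas--Rachford algorithm.

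\begin{theorem}[Finite unions {\cite[Theorem~2.2]{Tam}}]\label{th:tam}
Let $T$ be union paracontracting and $x^*\in\StrFix T$. Then
$$r:=\sup\{\delta>0:\phi(x)\subseteq\phi(x^*)\ \ \forall x\in\B(x^*;\delta)\}$$
is positive. If $\|x_0-x^*\|<r$ and $x_{n+1}\in T(x_n)$ for all $n$, then $\|x_n-x^*\|$ is nonincreasing and $(x_n)$ converges to a point of $\Fix T$.
\end{theorem}

Dao and Tam \cite{DT} added relaxation parameters bounded away from zero. Zaslavski gave a version in metric spaces \cite{Z1} and a global version \cite{Z2}. All of these keep $I$ finite, and compactness is no substitute.

\begin{remark}[Failure for infinite unions]
On $\mathbb C\times\R$, take the firmly nonexpansive linear maps $T_\theta(z,t):=(z/(1-\mathrm i\theta),t)$ for $\theta\in[0,1]$, with the continuous selector $\theta=\min\{1,(|z|-|t|)_+\}$. The origin is a strong fixed point. If $0<|t|<|z_0|<1$, then $\theta_{n+1}\geq\theta_n(1-\theta_n/2)>0$. Thus $|z_n|$ decreases to a positive limit, so $\theta_n\to0$, and the same inequality forces $\sum\theta_n=\infty$. Each step turns $z_n$ through the angle $\arctan\theta_n$, so the orbit accumulates on a circle.
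\end{remark}

For subanalytic sets and maps we refer to \cite{BM}. They include the semialgebraic ones. Our replacement for finiteness is the following condition.

\begin{definition}[Arcwise paracontracting]\label{def:arc}
The operator $T$ is \emph{arcwise paracontracting at $x^*$} if it has the form \eqref{eq:T} on some ball $\B(x^*;\delta_0)$, with $I\subseteq\R^l$ and $\phi$ nonempty-valued, and there is a \emph{gauge} $h$ with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The set $Z:=\{(x,i):x\in\B(x^*;\delta_0),\,i\in\phi(x)\}$ is compact and subanalytic. The maps $(x,i)\mapsto T_i(x)$ and $h:Z\to\R$ are continuous and subanalytic on $Z$.
\item\label{A2} $h(x^*,i)=0$ for all $i\in\phi(x^*)$, and $h(x,i)\geq c\|x-T_i(x)\|^2$ on $Z$ for some $c>0$.
\item\label{A3} Let $(x(t),i(t))\in Z$ for small $t\geq0$, and put $y(t):=T_{i(t)}(x(t))$ and $h(t):=h(x(t),i(t))$. If $x,i,y,h$ are analytic at $t=0$, with $x(0)=x^*$ and $h\not\equiv0$, then
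\begin{equation}\label{eq:arc}
 1\leq\lim_{t\downarrow0}\frac{\ip{x(t)-y(t)}{x'(t)+y'(t)}}{h'(t)}<\infty .
\end{equation}
\end{enumerate}
\end{definition}

When $x(t)$ and $y(t)$ are affine in $t$, the numerator in \eqref{eq:arc} is $(\|x-x^*\|^2-\|y-x^*\|^2)/t$, the quantity that paracontraction requires to be positive. Condition \ref{A2} implies $x^*\in\StrFix T$, and nothing is assumed about other fixed points. The class is closed under finite unions, as one sees by taking disjoint index sets. The simplest example is the projector $P_A$ onto a closed subanalytic set $A\ni x^*$, with $i=y\in P_A(x)$. There $\ip{x-y}{y'}=0$, so $h=\frac12\|x-y\|^2$ is a gauge. Section~\ref{s:app} treats operators which are not of this variational type.

To cover all algorithms built from $T$ at once, we use the following notion.

\begin{definition}[Invariant hull]
The set $\widehat T(x)$ is the smallest closed convex set $D\ni x$ such that $T(D)\subseteq D$.
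\end{definition}

It contains every point obtained from $x$ by applying $T$ and forming convex combinations, in any order and to any depth. Moreover, $y\in\widehat T(x)$ implies $\widehat T(y)\subseteq\widehat T(x)$.

We need three known results. A \emph{unit} is a nowhere vanishing analytic function.

\begin{theorem}[Uniformisation; Hironaka, see {\cite[Theorem~0.1, \S4]{BM}}]\label{th:unif}
Let $Z\subseteq\R^d$ be compact and subanalytic, and let finitely many analytic functions $g$ on $\R^d$ be given. There are a compact analytic manifold $\mathcal M$ and an analytic map $\pi:\mathcal M\to\R^d$ with image $Z$ such that, in suitable coordinates centred at any given point of $\mathcal M$, each $g\circ\pi$ is either zero or a monomial times a unit.
\end{theorem}

\begin{theorem}[Lipschitz stratification]\label{th:strat}
Let finitely many subanalytic subsets of $Y:=\B(0;\frac12)\subseteq\R^d$ be given. There are compact subanalytic sets $\emptyset=Y^{-1}\subseteq Y^0\subseteq\dots\subseteq Y^d=Y$ with $0\in Y^0$, and a constant $C$, such that the following hold.
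\begin{enumerate}[label=(\roman*)]
\item Each $S^j:=Y^j\setminus Y^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Each given set is a union of \emph{strata}, that is, of connected components of the sets $S^j$.
\item\label{it:ext} Call a vector field \emph{tangent} if its value at each point is tangent to the stratum through that point. If $Y^{j-1}\subseteq E\subseteq Y^j$, then every $L$-Lipschitz tangent field on $E$ extends to a $CL$-Lipschitz tangent field on $Y$.
\item\label{it:qc} Each $S^j$ is a finite disjoint union of \emph{cells} $M$ in which any $x,y\in M$ are joined by a path in $M$ of length at most $C\|x-y\|$.
\end{enumerate}
\end{theorem}

These stratifications were introduced by Mostowski \cite{Mos}. For their existence see \cite{Par94} and \cite[Theorem~2.6]{NV}. Item \ref{it:ext} is \cite[Proposition~1.5]{Par88}, applied one dimension at a time. Item \ref{it:qc} holds for every bounded subanalytic set \cite{Kur}.

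\begin{theorem}[Whitney extension; {\cite[Chapter~VI, Theorem~4]{Stein}}, rescaled]\label{th:whitney}
Let $\nu$ be an $L$-Lipschitz vector field on $E\subseteq\R^d$ with $\|\nu\|\leq L\rho$ and $|\ip{\nu(x)}{y-x}|\leq L\|x-y\|^2$ for $x,y\in E$. Then there is $\Psi\in C^1(\R^d)$ with $\Psi=0$ and $\nabla\Psi=\nu$ on $E$, such that $\|\nabla\Psi\|\leq CL\rho$ and $\nabla\Psi$ is $CL$-Lipschitz. The constant $C$ depends only on $d$.
\end{theorem}

\section{The Main Result: Local convergence}
Under Definition~\ref{def:arc} the distance to $x^*$ may increase, so our first task is to replace it. Given a stratification, let $P_x$ be the orthogonal projector onto the tangent space at $x$ of the stratum through $x$, and let $Q_x:=\Id-P_x$. We set $0\log(1/0):=0$.

\begin{proposition}[Potentials with tangent gradient]\label{prop:pot}
Let $Y$ be stratified as in Theorem~\ref{th:strat}. There is a constant $C$ for which the following hold.
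\begin{enumerate}[label=(\roman*)]
\item\label{it:V} There is $V\in C^1(\R^d)$, with $\nabla V$ tangent on $Y$, such that for all $c\in Y$ and $s\in(0,1]$ some symmetric matrix $H$ satisfies
\begin{gather}
 \|\nabla V(c+v)-\nabla V(c)-Hv\|\leq Cs\qquad(\|v\|\leq s),\label{eq:H1}\\
 \|HQ_c-\log(1/s)Q_c\|\leq C,\qquad H\succeq\Big(\log\frac1{\|c\|+s}-C\Big)\Id.\label{eq:H2}
\end{gather}
\item\label{it:Phi} For all $a,b\in\R^d$ there is $\Phi\in C^1(\R^d)$ with $\Phi(b)-\Phi(a)\geq\frac12\|a-b\|^2$ whose gradient is $C$-Lipschitz and tangent on $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
We build a function $W$ with the required growth, show that its gradient is tangent up to a Lipschitz error, and remove that error. Constants depend only on the stratification and, in Steps 2 and 3, on $N$.

Let $d_j$ be the distance to $Y^j$, with $d_{-1}=\infty$. List the cells as $M_1,\dots,M_m$, with those of $S^j$ before those of $S^{j+1}$. For $q\in S^j$, extend each column of $P_q$ by zero on $Y^{j-1}$, and then to $Y$ by Theorem~\ref{th:strat}\ref{it:ext}. This gives a matrix field $\Pi_q$ with tangent columns, with $\Pi_q(q)=P_q$, and with Lipschitz constant at most $C/d_{j-1}(q)$. For $x\in S^j$ the projectors $P_x$ and $P_q$ have equal rank, so
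\begin{equation}\label{eq:angle}
 \|P_x-P_q\|=\|Q_xP_q\|=\|Q_x(\Pi_q(q)-\Pi_q(x))\|\leq C\|x-q\|/d_{j-1}(q).
\end{equation}

\emph{Step 1: a sum over scales.} Let $\sigma$ range over $\{1,e^{-1},e^{-2},\dots\}$. Put $g_\sigma(u):=\frac12d_j(u)^2$, where $j$ is least with $d_j(u)\leq\sigma$, and put $g_\sigma(u):=0$ if there is no such $j$. Rescale a fixed mollifier to obtain $\chi_\sigma$ supported in $\B(0;\sigma/2)$, and define
$$W_\sigma:=g_\sigma*\chi_\sigma,\qquad W:=\sum_\sigma W_\sigma.$$
Since $0\leq g_\sigma\leq\sigma^2$, we have
\begin{equation}\label{eq:der}
 \|\nabla^pW_\sigma\|\leq C\sigma^{2-p}\qquad(p=0,1,2,3),
\end{equation}
and so $W$ is $C^1$. For $c\in Y$, let
$$\epsilon(c,\sigma):=\sigma+\sum_{i=1}^m\min\{d(c,M_i)/\sigma,\ \sigma/d(c,M_i)\}.$$
Summing geometric series gives $\sum_\sigma\epsilon(c,\sigma)\leq C$. Writing $\epsilon=\epsilon(c,\sigma)$, we claim that there is a matrix field $\Pi=\Pi_{c,\sigma}$ on $Y$, with tangent columns, such that
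\begin{equation}\label{eq:frame}
 \|\nabla^2W_\sigma(c)+\Pi(c)-\Id\|+\sigma\operatorname{Lip}(\Pi)\leq C\epsilon,\qquad
 \nabla^2W_\sigma(c)\succeq-C\epsilon\Id.
\end{equation}

If $\epsilon\geq\frac14$, take $\Pi=0$. Otherwise each cell is at distance less than $\epsilon\sigma$ or more than $\sigma/\epsilon$ from $c$. Let $j$ be least with $d_j(c)<\epsilon\sigma$, and let $q\in Y^j$ be nearest to $c$. Then $d_{j-1}(c)>\sigma/\epsilon$, so $q\in S^j$ and $d_{j-1}(q)\geq\sigma/(2\epsilon)$.

On $\B(c;3\sigma/4)$ we have $g_\sigma=\frac12d_j^2$. This Lipschitz function has gradient $u-p$ at almost every $u$, where $p\in Y^j$ is nearest to $u$. As $\|p-c\|<2\sigma$, the cell containing $p$ lies in $S^j$ and contains a point $p'$ within $\epsilon\sigma$ of $c$. Join $p'$ to $p$ in this cell by a path of length $O(\sigma)$. By \eqref{eq:angle}, the tangent projectors along the path equal $P_q+O(\epsilon)$. Hence $Q_q(p-p')=O(\epsilon\sigma)$, and
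$$u-p=Q_p(u-p)=Q_q(u-c)+O(\epsilon\sigma).$$
Convolving with $\nabla\chi_\sigma$ gives $\nabla^2W_\sigma(c)=Q_q+O(\epsilon)$. Thus \eqref{eq:frame} holds with $\Pi=\Pi_q$.

Now let $H:=\sum_{\sigma\geq s}\nabla^2W_\sigma(c)$. Using \eqref{eq:der} with $p=3$ for $\sigma\geq s$, and with $p=1$ for $\sigma<s$, we obtain \eqref{eq:H1} for $W$. Multiplying the first matrix in \eqref{eq:frame} on the left by $Q_c$, summing and transposing gives the first part of \eqref{eq:H2}. Since $Y^0$ is finite and contains $0$, there is $\sigma_0>0$ such that $g_\sigma=\frac12\|\cdot\|^2$ on $\B(c;3\sigma/4)$ whenever $4\|c\|\leq\sigma\leq\sigma_0$. At these scales $\nabla^2W_\sigma(c)=\Id$. Together with \eqref{eq:frame}, this gives the second part of \eqref{eq:H2}.

To prove \ref{it:V}, it therefore suffices to find $V$ with $\nabla V$ tangent and $\nabla V-\nabla W$ Lipschitz.

\emph{Step 2: every $E\subseteq Y$ with $N$ points carries a tangent field $\eta$ such that}
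\begin{equation}\label{eq:euler}
 \eta(x)-\eta(y)=(x-y)\log\frac1{\|x-y\|}+O(\|x-y\|)\qquad(x,y\in E).
\end{equation}
Regard $E$ as a point of one of the finitely many products $S=S^{j_1}\times\dots\times S^{j_N}$. Apply Theorem~\ref{th:unif} to $\overline S$, taking for the functions $g$ the coordinates of the differences of the $N$ points. Cover $\mathcal M$ by finitely many compact coordinate cubes of the kind provided there. Let $z$ be a preimage of our point in one of these cubes, and put
$$\eta:=D\pi(z)\big(z_j\log(1/|z_j|)\big)_j.$$
Since $S$ is open in $\overline S$, the map $\pi$ sends a neighbourhood of $z$ into $S$. So $\eta$ is tangent to $S$. Differentiating a monomial times a unit gives $Dg(\eta)=g\log(1/|g|)+O(|g|)$. This implies \eqref{eq:euler}, because $|g|\log(s/|g|)\leq s$ when $|g|\leq s$.

\emph{Step 3: every such $E$ carries a tangent field $\zeta$ for which $\nabla W-\zeta$ is $C$-Lipschitz on $E$.}
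For each $\sigma$, consider the equivalence relation on $E$ generated by $\|x-y\|\leq\sigma$, and choose a representative of each class. If $c$ represents $x$, then $\|x-c\|\leq N\sigma$. Put
$$v_\sigma(x):=\Pi_{c,\sigma}(x)(x-c),\qquad w_\sigma:=\nabla W_\sigma+v_\sigma.$$
The field $v_\sigma$ is tangent, and both fields are $O(\sigma)$.

Let $x,y\in E$ and $s:=\|x-y\|>0$. The scales $\sigma<s$ contribute $O(s)$ to $\sum_\sigma(w_\sigma(x)-w_\sigma(y))$. If $\sigma\geq s$, then $x$ and $y$ have the same representative $c$, and \eqref{eq:der} and \eqref{eq:frame} give
$$w_\sigma(x)-w_\sigma(y)=x-y+s\,O\Big(\epsilon(c,\sigma)+\frac{\|x-c\|+\|y-c\|}{\sigma}\Big).$$
For each of the $N$ possible points $c$, the bracket has bounded sum over the scales at which $c$ is the representative. There are $\log(1/s)+O(1)$ scales $\sigma\geq s$. Hence $\sum_\sigma w_\sigma$ also satisfies \eqref{eq:euler}, and $\zeta:=\eta-\sum_\sigma v_\sigma$ has the required property.

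\emph{Step 4: let $\theta\in\{0,1\}$, $L\geq1$ and $F\in C^1(\R^d)$. If $\nabla F-\theta\nabla W$ is $L$-Lipschitz and $\nabla F$ is tangent on $Y^{j-1}$, then $\nu(x):=Q_x\nabla F(x)$ is $CL$-Lipschitz on $Y^j$.}
Take $x,y\in Y^j$ and start from $E=\{x,y\}$. For $i=j-1,\dots,0$ in turn, add to $E$ a nearest point in $Y^i$ to each of its current points. The final set has at most $2^{d+1}$ points. With $\zeta$ from Step 3, the field $w:=\nabla F-\theta\zeta$ is $CL$-Lipschitz on $E$, is tangent on $E\cap Y^{j-1}$, and satisfies $Qw=\nu$. If $j=0$, then $w=\nu$ and we are done.

Otherwise we construct $CL$-Lipschitz tangent fields $v_i$ on $Y$, for $0\leq i<j$, which agree with $w$ on $E\cap Y^i$. Take $v_0=0$. Suppose $v_i$ is given and $i+1<j$. Each $p\in E\cap Y^{i+1}$ has a nearest point $p'$ in $Y^i$ which belongs to $E$. So, for $u\in Y^i$,
$$\|w(p)-v_i(u)\|\leq CL(\|p-p'\|+\|p'-u\|)\leq3CL\|p-u\|.$$
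Theorem~\ref{th:strat}\ref{it:ext}, applied to the field equal to $v_i$ on $Y^i$ and to $w$ on $E\cap Y^{i+1}$, now gives $v_{i+1}$.

The field $\tilde w:=w-v_{j-1}$ is $CL$-Lipschitz on $E$, vanishes on $E\cap Y^{j-1}$, and satisfies $Q\tilde w=\nu$. In particular $\|\tilde w(x)\|\leq CL\,d_{j-1}(x)$. If $x$ or $y$ lies in $Y^{j-1}$, the desired bound follows at once. If both lie in $S^j$, then \eqref{eq:angle} gives
$$\|\nu(x)-\nu(y)\|\leq\|Q_x-Q_y\|\|\tilde w(x)\|+\|\tilde w(x)-\tilde w(y)\|\leq CL\|x-y\|.$$

\emph{Step 5: correction, one cell at a time.} Let $M_i\subseteq S^j$, and let $F$ be as in Step 4 with $\nabla F$ tangent on $M_1\cup\dots\cup M_{i-1}$. On $M_1\cup\dots\cup M_i$ we have
$$|\ip{\nu(x)}{y-x}|\leq CL\|x-y\|^2.$$
Indeed, if $x$ or $y$ lies in an earlier cell, then $\nu$ vanishes there and Step 4 applies. Otherwise join $x$ to $y$ by a path $\ell$ in $M_i$ of length at most $C\|x-y\|$. Since $\nu(\ell)\perp\ell'$, we have $\ip{\nu(x)}{y-x}=\int\ip{\nu(x)-\nu(\ell)}{\ell'}$, and Step 4 applies again.

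Theorem~\ref{th:whitney} now gives $\Psi$, with Lipschitz gradient, such that $\nabla(F-\Psi)$ is tangent on $M_1\cup\dots\cup M_i$. Starting from $F=W$ and $\theta=1$, we obtain $V$ after $m$ corrections. This proves \ref{it:V}.

For \ref{it:Phi}, we may assume $\rho:=\|a-b\|>0$. Start from $\theta=0$ and
$$F(x):=\rho^2\sin\big(\ip{x-a}{b-a}/\rho^2\big),$$
whose gradient is $1$-Lipschitz and bounded by $\rho$. At each stage subtract $\tau\sin(\Psi/\tau)$ instead of $\Psi$, where $\tau:=\rho^2/(6m)$. These two functions have the same gradient wherever $\Psi=0$. Inductively, Theorem~\ref{th:whitney} shows that all the gradients are bounded by $C\rho$ and are $C$-Lipschitz, with $C$ independent of $a$ and $b$. The final function $\Phi$ satisfies $\Phi(b)-\Phi(a)\geq\rho^2\sin1-2m\tau\geq\rho^2/2$.
\end{proof}

The next proposition converts the condition on individual arcs into inequalities valid on a whole neighbourhood.

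\begin{proposition}[From arcs to Lyapunov functions]\label{prop:lyap}
Let $T$ be arcwise paracontracting at $x^*$. There are $\delta,C>0$ and $V\in C^1(X)$, with $\nabla V(x^*)=0$ and $V-\frac12\|\cdot\|^2$ convex on $\B(x^*;\delta)$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item $V(x)-V(T_i(x))\geq h(x,i)$ for all $x\in\B(x^*;\delta)$ and $i\in\phi(x)$.
\item For all $a,b\in X$ there is $\Phi$ with $C$-Lipschitz gradient such that $\Phi(b)-\Phi(a)\geq\frac12\|a-b\|^2$ and $|\Phi(x)-\Phi(T_i(x))|\leq Ch(x,i)$ for the same pairs $(x,i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $x^*=0$. Apply Theorem~\ref{th:unif} to $\{(x,i,T_i(x),h(x,i)):(x,i)\in Z\}$ and its last coordinate. Then $x$, $i$, $y:=T_i(x)$ and $h$ become analytic functions on $\mathcal M$. Where $h=0$ we have $y=x$, and there is nothing to prove.

\emph{Step 1: a normal form.} Take coordinates $z\in\R^e$ centred at a point of $\mathcal M$ where $x=0$, and suppose $h\not\equiv0$ there. Then $h$ is $z^\alpha$ times a unit, with $\alpha\neq0$. Write
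$$\omega:=\ip{x-y}{d(x+y)}=\sum_j\omega_j\,dz_j,\qquad (z_j\omega_j)_j=\sum_\gamma k_\gamma z^\gamma\quad(k_\gamma\in\R^e).$$
Consider the arc $z_j=c_jt^{b_j}$, where $c_j\neq0$ and the $b_j$ are positive integers. Along it,
$$t\ip{x-y}{x'+y'}=\sum_\gamma\ip{k_\gamma}{b}c^\gamma t^{\ip\gamma b},\qquad th'=(\ip\alpha b+o(1))h.$$
The limit in \eqref{eq:arc} is finite for every $c$. Hence $\ip{k_\gamma}b=0$ whenever $\ip\gamma b<\ip\alpha b$. If $\gamma_j<\alpha_j$ for some $j$, such vectors $b$ span $\R^e$, and so $k_\gamma=0$. It follows that $z_j\omega_j=h\mu_j$ with $\mu_j$ analytic.

The lower bound in \eqref{eq:arc} now reads $\ip{\mu(0)}b\geq\ip\alpha b$ for all $b$, whence $\mu_j(0)\geq\alpha_j$. Also, $z_j$ divides $\mu_j$ when $\alpha_j=0$. On a small closed cube $D$ about the origin we therefore have $\mu_j\geq\alpha_j/2$ if $\alpha_j>0$, and $\mu_j=O(|z_j|)$ otherwise. Consequently, at points of $D$ where $h>0$,
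\begin{equation}\label{eq:omega}
\begin{aligned}
 \eta_j=z_j\log(1/|z_j|)+O(|z_j|)\ \ \forall j&\quad\Longrightarrow\quad\omega(\eta)\geq h\big(\tfrac12\log(1/h)-C\big),\\
 \eta_j=O(|z_j|)\ \ \forall j&\quad\Longrightarrow\quad|\omega(\eta)|\leq Ch.
\end{aligned}
\end{equation}
By compactness, finitely many such cubes cover all points of $\mathcal M$ with $h>0$ and $\|x\|$ small. Moreover, $y$ and $h$ tend to zero uniformly as $x\to0$.

\emph{Step 2: a lift.} Let $u:=(x+y)/2$. To each of the cubes attach the bounded subanalytic set
$$\Gamma_D:=\{(u,h,hz_1,\dots,hz_e):z\in D,\ h>0\}.$$
After padding with zeros, these sets lie in one space $\R^d$, with coordinates $(u,w)$ where $w=(w_0,w_1,\dots)$. Apply Theorem~\ref{th:strat} to the intersections of $Y$ with the sets $\Gamma_D$, the subspace $X\times\{0\}$ and the hyperplanes $\{w_j=0\}$. Let $\tilde V$ be given by Proposition~\ref{prop:pot}, and set $V:=\tilde V(\cdot,0)$. Then $\nabla V(0)=0$ because $0\in Y^0$. By \eqref{eq:H1} and \eqref{eq:H2}, $\nabla V-\Id$ is monotone near $0$, which is the convexity assertion.

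Let $p=(u,w)\in\Gamma_D$ correspond to a point $z$ at which $\|x\|$ is small. A vector $\xi=(\xi_X,\xi_0,\xi_1,\dots)$ tangent at $p$ is the velocity of a $C^1$ curve in $\Gamma_D$. This curve lifts to $D$ through $z_j=w_j/w_0$, and the velocity $\eta$ of the lift satisfies
\begin{equation}\label{eq:lift}
 \eta_j=(\xi_j-z_j\xi_0)/h,\qquad\omega(\eta)=2\ip{x-y}{\xi_X}.
\end{equation}

\emph{Step 3: the inequalities.} Take $\xi=\nabla\tilde V(p)$. By \eqref{eq:H1} and \eqref{eq:H2},
$$\nabla\tilde V(c+v)=\nabla\tilde V(c)+v\log(1/\|v\|)+O(\|v\|)\quad\text{whenever }Q_cv=v,\ \|v\|\leq1.$$
We use this with $c+v=p$. Taking $c=(u,0)$ gives $\xi_X=\nabla V(u)+O(h)$. Taking for $c$ the projection of $p$ onto $\{w_j=0\}$, to which $\nabla\tilde V(c)$ is tangent, gives $\xi_j=w_j\log(1/|w_j|)+O(|w_j|)$. Hence $\eta_j=z_j\log(1/|z_j|)+O(|z_j|)$.

Integrate \eqref{eq:H1} over the segment from $y$ to $x$, with $c=(u,0)$. The term in $H$ cancels by symmetry. With \ref{A2}, \eqref{eq:omega} and \eqref{eq:lift}, we obtain
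$$V(x)-V(y)=\ip{\nabla V(u)}{x-y}+O(\|x-y\|^2)\geq h\big(\tfrac14\log(1/h)-C\big)\geq h$$
when $\|x\|$ is small. This proves (i).

For (ii), let $\tilde\Phi$ be given by Proposition~\ref{prop:pot}\ref{it:Phi} for $(a,0)$ and $(b,0)$. Put $\Phi:=\tilde\Phi(\cdot,0)$ and $\xi:=\nabla\tilde\Phi(p)$. Tangency and the Lipschitz bound give $\xi_X=\nabla\Phi(u)+O(h)$ and $\xi_j=O(|w_j|)$, so $\eta_j=O(|z_j|)$. Then \eqref{eq:omega} and \eqref{eq:lift} yield
$$\Phi(x)-\Phi(y)=\ip{\nabla\Phi(u)}{x-y}+O(\|x-y\|^2)=O(h),$$
with constants independent of $a$ and $b$.
\end{proof}

We can now state the main theorem. Case (a) contains Theorem~\ref{th:tam}, with the same radius.

\begin{theorem}[Local convergence for finite and infinite unions]\label{th:main}
Let $x^*\in\StrFix T$, and suppose that $T$ is either
\begin{center}
{\rm(a)} union paracontracting,\qquad or\qquad{\rm(b)} arcwise paracontracting at $x^*$.
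\end{center}
Then there are an arbitrarily small compact convex neighbourhood $K$ of $x^*$, a strongly convex $C^1$ function $V$ on $K$ minimised at $x^*$, and a function $\kappa:(0,\infty)\to(0,\infty)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:1} If $x\in K$ and $y\in\widehat T(x)$, then $y\in K$ and, for every $\epsilon>0$,
$$\|x-y\|\geq\epsilon\quad\Longrightarrow\quad V(x)-V(y)\geq\kappa(\epsilon).$$
\item\label{it:2} Every sequence with $x_0\in K$ and $x_{n+1}\in\widehat T(x_n)$ converges to some $\bar x\in K$. It moves a distance of at least $\epsilon$ over at most $(V(x_0)-V(x^*))/\kappa(\epsilon)$ non-overlapping intervals of indices.
\item\label{it:3} If $x_0\in K$ and $x_{n+1}\in(1-t_n)x_n+t_n\conv T(x_n)$, with $t_n\in[0,1]$ and $\sum t_n=\infty$, then the limit lies in $\Fix T$.
\end{enumerate}
In case (a), one may take $V=\|\cdot-x^*\|^2$ and $K=\B(x^*;\delta)$ for any $\delta\in(0,r)$. In case (b), one may arrange that, for all $x\in K$,
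\begin{equation}\label{eq:quad}
 \|x-y\|^2\leq V(x)-V(y)\quad(y\in\widehat T(x)),\qquad h(x,i)\leq V(x)-V(T_i(x))\quad(i\in\phi(x)).
\end{equation}
\end{theorem}

\begin{proof}
Suppose $T(K)\subseteq K$. Call $U$ a \emph{Lyapunov function} if it is continuous and convex on $K$, and $U(y)\leq U(x)$ for all $x\in K$ and $y\in T(x)$. Its sublevel sets in $K$ are closed, convex and invariant. So the same inequality holds for all $y\in\widehat T(x)\subseteq K$.

\ref{it:1}, case (a): Take $K$ and $V$ as stated. Only indices in $\phi(x^*)$ are active on $K$, and the corresponding pieces fix $x^*$. So $T(K)\subseteq K$ and $V$ is a Lyapunov function.

Fix $\epsilon>0$ and $z\in K$. Choose $\rho\in(0,\epsilon/2]$ such that each piece either fixes $z$ or has no fixed point in $\B(z;\rho)$. Let $\Phi:=\psi(\|\cdot-z\|)$, where $\psi$ is smooth and nondecreasing, equals $0$ on $[0,\rho/2]$, and equals $1$ on $[\rho,\infty)$. Let $i\in\phi(x^*)$ and $x\in K$. If $T_i(z)=z$ or $\|x-z\|\geq\rho$, then $\Phi(T_i(x))\leq\Phi(x)$. In the remaining case, $V-V\circ T_i$ has a positive minimum on $K\cap\B(z;\rho)$. Hence $C_zV+\Phi$ is a Lyapunov function for large $C_z$.

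If $x\in K\cap\B(z;\rho/2)$, $y\in\widehat T(x)$ and $\|x-y\|\geq\epsilon$, then $\Phi(x)=0$ and $\Phi(y)=1$. Thus $V(x)-V(y)\geq1/C_z$. A finite cover of $K$ by such balls gives $\kappa(\epsilon)$.

\ref{it:1}, case (b): Take $V$, $\delta$ and $C\geq1$ from Proposition~\ref{prop:lyap}, and let
$$K:=\{x\in\B(x^*;\delta):V(x)\leq V(x^*)+\tau\}.$$
As $\tau\downarrow0$, both $K$ and $T(K)$ shrink to $x^*$. So for small $\tau$ we have $T(K)\subseteq K$, and $V$ is a Lyapunov function. Given $a\in K$ and $b\in\widehat T(a)$, let $\Phi$ be as in Proposition~\ref{prop:lyap}. Then $CV+\Phi$ is a Lyapunov function, and therefore
$$\tfrac12\|a-b\|^2\leq\Phi(b)-\Phi(a)\leq C(V(a)-V(b)).$$
Replacing $V$ by $2CV$ gives \eqref{eq:quad}, and \ref{it:1} with $\kappa(\epsilon)=\epsilon^2$.

\ref{it:2}: For $m\geq n$ we have $x_m\in\widehat T(x_n)$. The values $V(x_n)$ are nonincreasing and bounded below by $V(x^*)$. So \ref{it:1} gives both the Cauchy property and the stated count.

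\ref{it:3}: Suppose $\bar x\notin T(\bar x)$. The graph of $T$ over $K$ is closed, so there is $\epsilon>0$ with $\|x_n-y\|\geq\epsilon$ for all large $n$ and all $y\in T(x_n)$. By convexity, $V(x_{n+1})\leq V(x_n)-t_n\kappa(\epsilon)$ for these $n$. This contradicts $\sum t_n=\infty$.
\end{proof}

\begin{remark}[The exponent two is optimal]
Let $T=P_A\cup P_B$ on $\R^2$, where $A$ is the horizontal axis and $B$ is the epigraph of $t^q$, with $q$ even. Alternating the projectors from $(t_0,0)$, with $t_0>0$, gives $t_n=t_{n+1}+qt_{n+1}^{2q-1}$, and includes steps of length $t_{n+1}^q$. Since $t_n\downarrow0$, we have $q\sum t_{n+1}^{2q-2}\geq\sum\log(t_n/t_{n+1})=\infty$. The step lengths raised to the power $2-2/q$ are thus not summable. As $q$ is arbitrary, no smaller exponent is valid in \eqref{eq:quad} throughout the class.
\end{remark}

\begin{remark}[A condition on arcs is necessary]
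Let $x^*=0$, and suppose the graph of an arbitrary operator $T$ contains an analytic arc from $(0,0)$ with $\|y\|=O(\|x\|)$ and $\ip{x-y}{x'}<0$ for $t>0$. Then adding a single projector destroys stability.

To see this, parametrise $x$ by arc length and let $A:=x([0,t_0])$, with $t_0$ small. For some $\eta\in(0,1]$ we have $\|x''(t)\|\leq Ct^{\eta-1}$, and so $\|x'(s)-x'(t)\|\leq Ct^{\eta-1}(t-s)$ for $0\leq s\leq t$. Hence
$$\ip{x(s)-y(t)}{x'(s)}<-\tfrac12(t-s)+Ct^\eta(t-s)\leq0.$$
For $0<t<t_0$, every point of $P_A(y(t))$ therefore has parameter greater than $t$. Alternating $T$ and $P_A$ produces increasing parameters, which cannot converge below $t_0$ because $P_A$ has closed graph. So $T\cup P_A$ has orbits which start arbitrarily near $0$ and leave a fixed neighbourhood.

The paracontraction $z\mapsto z/(1-\mathrm i|z|^2)$ on $\mathbb C$ has such an arc, namely $z=t+\mathrm it^2$. Thus operators of types (a) and (b) cannot in general be placed in one union. We do not claim that the full condition \ref{A3} is necessary.
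\end{remark}

\begin{remark}[Relation to earlier work]
For union nonexpansive operators, \cite[Theorem~4.2]{DT} assumes $\liminf t_n(1-t_n)>0$. Case (a), applied to an averaged version of the operator, needs only $\limsup t_n<1$ and $\sum t_n=\infty$. It also covers arbitrary nested averages, with a bound on oscillations that is uniform over all algorithms. For one layer of averaging of convex projectors, arbitrary weights go back to Aharoni and Censor \cite{AC}.

The closest general framework for expansive set-valued operators is that of Luke, Thao and Tam \cite{LTT}. It needs metric subregularity strong enough to offset the expansion, and in return it gives rates. For two tame sets without transversality, alternating projections are studied in \cite{DIL,NR}.

The idea of bounding displacement by means of a function whose Lipschitz gradient is tangent to the sets, constructed by Whitney extension, is due to Kirchheim, Kopeck\'a and M\"uller \cite{KKM1,KKM2}. They treat projections onto finitely many affine subspaces, and Proposition~\ref{prop:pot}\ref{it:Phi} is a stratified form of their construction. Lipschitz stratifications were applied to subgradient sequences by Lai and Song \cite{LS}.
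\end{remark}

\section{An Application: Nonconvex feasibility without regularity}\label{s:app}
We apply Theorem~\ref{th:main} to the problem
\begin{equation}\label{eq:feas}
 \text{find }x\in A\cap B\text{ such that }f_1(x)=\dots=f_m(x)=0.
\end{equation}
Here $A$ and $B$ are closed subanalytic sets, and the $f_j$ are analytic near a solution $x^*$. Either type of constraint may be absent. For instance, $B$ may be the set of matrices of bounded rank, which is an infinite union of subspaces.

For the sets we use Luke's relaxation \cite{Luke} of the Douglas--Rachford operator, known as RAAR:
$$N_0(x):=\{\beta(q+x-p)+(1-\beta)p:\ p\in P_B(x),\ q\in P_A(2p-x)\},\qquad\beta\in(0,1).$$
For the equations we use the Newton--Kaczmarz step, which is also Polyak's step \cite{Pol}:
$$N_j(x):=x-\lambda\frac{f_j(x)}{\|\nabla f_j(x)\|^2}\nabla f_j(x),\qquad\lambda\in(0,2),$$
with $N_j(x):=x$ when $f_j(x)=0$.

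\begin{proposition}[RAAR and Newton--Kaczmarz steps]\label{prop:app}
Each of $N_0,N_1,\dots,N_m$ is arcwise paracontracting at $x^*$.
\end{proposition}

\begin{proof}
For $N_0$, take the index $i=(p,q)$, and put $v:=x-p$ and $w:=2p-x-q$. Then $x=p+v$, $y=p-\beta w$ and $p=q+v+w$. The function $h:=c(\|v\|^2+\|w\|^2)$ satisfies \ref{A1} and \ref{A2} for any $c>0$. Along an arc, the nearest point property gives $\ip v{p'}=\ip w{q'}=0$. Hence
$$\ip{x-y}{x'+y'}=2\beta\ip w{v'+w'}+\ip{v+\beta w}{v'-\beta w'}.$$
If $t^l(v_0,w_0)$ is the leading term of $(v,w)$, then the limit in \eqref{eq:arc} equals
$$\frac{\|v_0+\beta w_0\|^2+2\beta(1-\beta)\|w_0\|^2}{2c(\|v_0\|^2+\|w_0\|^2)}.$$
The numerator is a positive definite quadratic form, so \ref{A3} holds for small $c$.

Now let $f=f_j$. \L ojasiewicz's inequality \cite[Proposition~6.8]{BM} gives $\|\nabla f\|\geq c|f|^\theta$ near $x^*$, for some $c>0$ and $\theta\in(0,1)$. So $N_j$ is well defined, continuous and subanalytic there. Put $v:=x-N_j(x)$ and $h:=(\frac1\lambda-\frac12)\|v\|^2$. Along an arc with $h\not\equiv0$, let $n$ and $l$ be the orders of vanishing of $f\circ x$ and $v$. Since $\nabla f$ is bounded, $|f|\leq C\|v\|$, and so $1\leq l\leq n$. Moreover,
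$$\ip v{x'+y'}=2\ip v{x'}-\ip v{v'}=\frac{2\|v\|^2}\lambda\frac{(f\circ x)'}{f\circ x}-\ip v{v'}.$$
The limit in \eqref{eq:arc} is therefore $(\frac n{\lambda l}-\frac12)/(\frac1\lambda-\frac12)$, which lies in $[1,\infty)$.
\end{proof}

\begin{corollary}[Local convergence in any order and with any weights]\label{cor:app}
There are arbitrarily small neighbourhoods $K$ of $x^*$ with the following property. Let $x_0\in K$ and
$$x_{n+1}=x_n+\sum_{j=0}^mt_{n,j}(y_{n,j}-x_n),\qquad y_{n,j}\in N_j(x_n),\quad t_{n,j}\geq0,\quad\sum_jt_{n,j}\leq1.$$
Then $(x_n)$ stays in $K$ and converges. If $\sum_nt_{n,j}=\infty$ for every $j$, then the limit solves \eqref{eq:feas}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to $T=N_0\cup\dots\cup N_m$, noting that $x_{n+1}\in\widehat T(x_n)$. Let $h_{n,j}$ be the gauge of the step from $x_n$ to $y_{n,j}$. Convexity and \eqref{eq:quad} give $\sum_{n,j}t_{n,j}h_{n,j}<\infty$. So $\liminf_nh_{n,j}=0$ whenever $\sum_nt_{n,j}=\infty$. Finally, $d(x_n,A)+d(x_n,B)\leq C\sqrt{h_{n,0}}$, and $|f_j(x_n)|\leq C\sqrt{h_{n,j}}$ for $j\geq1$.
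\end{proof}

\begin{remark}[Regularity assumptions]
The local analysis of RAAR in \cite{LM} assumes regularity of the sets and a subtransversality condition. Classical analyses of the nonlinear Kaczmarz method assume a nondegenerate derivative \cite{McC} or a tangential cone condition \cite{HLS}. Corollary~\ref{cor:app} needs none of these: the sets may be singular and tangent, and every $\nabla f_j(x^*)$ may vanish. It gives no rate in terms of $n$. It also leaves out the undamped Douglas--Rachford operator $\beta=1$, for which the quadratic form in the proof of Proposition~\ref{prop:app} degenerates.
\end{remark}

\end{document}
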